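\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}

\title{\bf Approximate controllability with one measurement under unknown sublinear perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite dimensional semilinear control systems whose linear part is known, while the nonlinear term $f(t,x)$ is known only through a bound $\mu(t)\Omega(|x|)$, with $\mu$ integrable and $\Omega$ positive and nondecreasing. If the linear part is controllable on every subinterval and $\liminf_{s\to\infty}\Omega(s)/s=0$, then one measurement of the state suffices to reach any target within any prescribed error. For time-invariant systems with a non-surjective input matrix and $\mu=1$, this growth condition is necessary, even if any fixed number of measurements is allowed. For the same systems and growth $(1+|x|)^\theta$, $0\le\theta<1$, we find the exact order of the least worst-case error attainable with $N$ measurements when the state must remain in a ball of large radius.
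\end{abstract}

\noindent
\textbf{MSC 2020 subject classification}: 93B05, 93C10 (Primary); 93C41, 93C57 (Secondary).\\
\textbf{Keywords}: Approximate controllability; semilinear systems; uncertain systems; peaking.

\section{Introduction}

A classical problem of control theory is to decide when the semilinear system
\begin{equation}\label{NL}
x'(t)=A(t)x(t)+f(t,x(t))+B(t)u(t),\quad 0\le t\le T,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$, inherits the controllability of
\begin{equation}\label{L}
x'(t)=A(t)x(t)+B(t)u(t).
\end{equation}
Lukes \cite{Lu} treated bounded perturbations, and Dauer \cite{Da} and Do \cite{Do} obtained exact controllability under sublinear growth conditions. In these works the control comes from a fixed point theorem and depends on full knowledge of $f$.

A second method lets the system evolve freely until a time $t_1$ close to $T$, and then applies a control computed for \eqref{L}. It gives approximate controllability when $f$ is bounded; see for instance Bashirov and Ghahramanlou \cite{BG}. Khapalov \cite{Kh} uses a related small-time method for reaction-diffusion equations. Henr\'{\i}quez and Pinaud \cite{HP} apply the second method to unbounded functions satisfying
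\begin{equation}\label{bound}
|f(t,x)|\le\mu(t)\Omega(|x|).
\end{equation}
They assume that $A$ is bounded, that \eqref{L} is controllable on every subinterval, and a condition, called (C5) there, which ties $\mu$ and $\Omega$ to the least eigenvalue of the Gramian of $[t_1,T]$. For a chain of $k\ge2$ integrators with $\mu=1$ and $\Omega(s)=s^\theta$, it requires $\theta<1/(2k-2)$. The obstacle is peaking: a fast control makes the state large, and a large state makes $f$ large (see \cite[Proposition 2.4]{HP}, and also \cite{Se,SK}).

The control in \cite{HP} has a feature that the fixed point controls lack. It depends on $f$ only through the vector $x(t_1)$. This suggests the question studied here. \emph{If nothing is known about $f$ except \eqref{bound}, for which $\Omega$ can the system be steered by measuring its state once, and what is gained by measuring it more often?}

We show that one measurement suffices for every sublinear $\Omega$, with no condition on the size of the Gramian. The reason is a property of linear systems. Their peaks cannot be avoided, but they can be made so narrow that $\int\mu\,\Omega(|x|)\,dt$ is arbitrarily small. Gramian controls do not achieve this in general (Example \ref{chain}).

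Several earlier ideas are close to ours. Willems \cite{Wi} studied the directions that can be reached by nearly impulsive controls while the state stays close to a subspace. Peetre \cite{Pe} showed that a function and its derivative become independent in $L^\theta$ for $0<\theta<1$. Corollary \ref{track} is a version of that phenomenon for control systems with integrable coefficients. By contrast, an invariant system can track every path in $L^2$ only if $B$ is onto \cite[Proposition 2.5]{RT}. Games with finitely many observations are considered in \cite{CM}, and Guo \cite{Gu} surveys limits of sampled-data stabilization under unknown nonlinearities. To our knowledge, the two theorems below have not appeared before.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\|\cdot\|_\infty$ for the uniform norm. The \emph{index} of a constant controllable pair $(A,B)$ is the least $k$ such that $[B,AB,\dots,A^{k-1}B]$ has rank $n$. Thus $k\ge2$ means that $B$ is not onto.

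Section 2 contains the definitions and the property of linear systems just mentioned. Section 3 treats one measurement, and Section 4 treats invariant systems. In the following summary the error of a strategy is its worst-case distance to the target at time $T$ (Definition \ref{strat}).

\begin{theorem}\label{T1}
Let $A$, $B$ and $\mu\ge0$ be integrable, and let \eqref{L} be controllable on every subinterval of $[0,T]$. Let $\Omega$ be positive, continuous and nondecreasing, with $\int_0^\infty ds/\Omega(s)=\infty$.
\begin{itemize}
\item[(a)] If
\begin{equation}\label{sub}
\liminf_{s\to\infty}\Omega(s)/s=0,
\end{equation}
then for every initial state and target there are strategies with one measurement and arbitrarily small error.
\item[(b)] Let $(A,B)$ be constant of index $k\ge2$, let $\mu=1$, and suppose that \eqref{sub} fails. For every initial state and target there is $c>0$ such that, for all $N\ge1$, every strategy with $N$ measurements has error at least $c^N$. If $k\ge3$, the error is at least $c$.
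\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Let $(A,B)$ be constant and controllable of index $k\ge2$. Let $\mu=1$ and $\Omega(s)=L(1+s)^\theta$, where $L>0$ and $0\le\theta<1$. Put
\begin{equation}\label{par}
b=1-\theta,\qquad \sigma=1+b+\dots+b^{k-2},\qquad \Lambda_N=\sigma^{-1}+\dots+\sigma^{-N}.
\end{equation}
Fix the initial state and the target, and let $E_N(H)$ be the infimum of the errors of the strategies with $N$ measurements that guarantee $\|x\|_\infty\le H$. There are $c,C,H_0>0$ such that
\[
\big(cH^{-b^{k-1}}\big)^{\Lambda_N}\le E_N(H)\le\big(CH^{-b^{k-1}}\big)^{\Lambda_N},\qquad N\ge1,\ H\ge H_0.
\]
\end{theorem}

In particular, in the setting of Theorem \ref{T2}, the least peak compatible with one measurement and a small error $\eps$ has order $\eps^{-(b^{-1}+\dots+b^{-(k-1)})}$. For $\theta>0$ the exponent grows exponentially with the index.

\section{Preliminaries}

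The matrix functions $A$ and $B$ are integrable on $[0,T]$, and controls are bounded measurable functions. Let $\Phi(t,s)$ be the transition matrix of $A$, and let $N_\Phi\ge1$ bound $\|\Phi(t,s)\|$ on $[0,T]^2$. We keep the following terminology of \cite{HP}.

\begin{definition}
We call \eqref{L} \emph{uniformly controllable} if, on each interval $[a,a']\subset[0,T]$ with $a<a'$, any state can be steered to any other.
\end{definition}

Throughout, $\mu\ge0$ is integrable and $\Omega:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, with $\int_0^\infty ds/\Omega(s)=\infty$. The last condition follows from \eqref{sub}, because $\int_0^Rds/\Omega(s)\ge R/\Omega(R)$. We denote by $\F(\mu,\Omega)$ the class of functions $f:[0,T]\times\R^n\to\R^n$ with the following properties.
\begin{itemize}
\item[\textbf{(F1)}] $f$ is measurable in $t$, and on each ball it is Lipschitz in $x$ with a constant that is integrable in $t$.
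\item[\textbf{(F2)}] $f$ satisfies \eqref{bound}.
\end{itemize}
By Carath\'eodory's theorem and Bihari's inequality, for each initial state and control, \eqref{NL} has a unique solution on $[0,T]$, and this solution is bounded independently of $f\in\F(\mu,\Omega)$ (see \cite[Lemma 2.11 and Theorem 2.12]{HP}).

\begin{definition}\label{strat}
Fix an initial state $x_0$ and a target $z$. A \emph{strategy with $N$ measurements} is a rule of the following kind. Put $t_0=0$. For $j=0,\dots,N$, it chooses a time $t_{j+1}\in[t_j,T]$ and a control on $[t_j,t_{j+1}]$ as arbitrary functions of $x(t_0),\dots,x(t_j)$, subject to $t_{N+1}=T$. Each $f\in\F(\mu,\Omega)$ then determines a trajectory $x_f$. The \emph{error} of the strategy is $\sup_f|x_f(T)-z|$, and its \emph{peak} is $\sup_f\|x_f\|_\infty$.
\end{definition}

The rule may depend on $A,B,\mu,\Omega,x_0,z$, but not on $f$. Repeated times are allowed, so it may in effect use fewer than $N$ measurements.

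The rest of this section concerns \eqref{L}. The substitution $y=\Phi(0,t)x$ turns it into $y'=G(t)u$, where $G(t)=\Phi(0,t)B(t)$. A \emph{transfer} on $\Delta=[a,a']\subset[0,T]$ is a function $y(t)=\int_a^tG(s)u(s)\,ds$, and its \emph{endpoint} is $y(a')$. We extend it by $0$ to the left of $\Delta$ and by $y(a')$ to the right. For $K\ge1$ put
\[
\nu(\Delta)=\int_\Delta(1+\mu)\,dt,\qquad
J_K(y,\Delta)=\int_\Delta(1+\mu)\,\Omega\big(K(1+|y|)\big)\,dt.
\]
Let $y_1,\dots,y_r$ be transfers on subintervals $\Delta_1,\dots,\Delta_r$ of $\Delta$, with endpoints of norm at most $R$. Their sum is a transfer on $\Delta$. Since $1+\sum|y_i|\le r(1+\max|y_i|)$, we have
\begin{equation}\label{sum}
\int_\Delta(1+\mu)\,\Omega\Big(K\big(1+\sum_i|y_i|\big)\Big)dt
\le\sum_iJ_{rK}(y_i,\Delta_i)+r\,\nu(\Delta)\,\Omega\big(rK(1+R)\big).
\end{equation}

\begin{definition}
A vector $v$ is \emph{free at} $t\in[0,T]$ if, for all $K\ge1$ and $\delta>0$, there is a transfer $y$ on an interval $\Delta\subset[t-\delta,t+\delta]\cap[0,T]$ with endpoint within $\delta$ of $v$ and $J_K(y,\Delta)<\delta$. We call $y$ a $(K,\delta)$-transfer for $v$. The set of vectors free at $t$ is denoted by $V(t)$.
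\end{definition}

\begin{lemma}\label{V}
Each $V(t)$ is a vector subspace, the set $\{(t,v):v\in V(t)\}$ is closed, and $\im G(t)\subset V(t)$ for almost every $t$.
\end{lemma}

\begin{proof}
The zero transfer gives $0\in V(t)$. A scalar factor is absorbed by changing $K$ and $\delta$. Stability under sums follows from \eqref{sum}, since $\nu(\Delta)\to0$ as $\Delta$ shrinks to $t$. Closedness is immediate from the definition.

Let $t<T$ be a Lebesgue point of $G$ and $w\in\R^m$. Apply the control $w/h$ on $[t,t+h]$. As $h\to0$, the transfers stay uniformly bounded, so their costs $J_K$ tend to $0$. Their endpoints tend to $G(t)w$.
\end{proof}

The next proposition is the main step. Its idea is that, if $V(t)$ moves, a difference quotient of free vectors is again free.

\begin{proposition}\label{free}
If \eqref{L} is uniformly controllable and \eqref{sub} holds, then $V(t)=\R^n$ for every $t\in[0,T]$.
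\end{proposition}

\begin{proof}
Suppose that $d=\min_t\dim V(t)<n$. Let $P(t)$ be the orthogonal projection onto $V(t)$. If $t_j\to t$, every limit point of $P(t_j)$ is an orthogonal projection with range in $V(t)$, by Lemma \ref{V}. Hence the set where $\dim V(t)=d$ is open in $[0,T]$, and $P$ is continuous on it.

The function $P$ is not constant on any interval in this set. Otherwise $\im G(t)$ would lie in a fixed proper subspace almost everywhere on that interval, contrary to uniform controllability. So the set contains an interval $[a,a']$ with $c=\|P(a')-P(a)\|\in(0,1]$.

Let $R\ge2/c$. Put $s_0=a$, and let $s_{i+1}$ be the first time in $(s_i,a']$ at which $\|P(s_{i+1})-P(s_i)\|=1/R$, as long as such a time exists. By uniform continuity this stops after a finite number $l$ of steps. The triangle inequality gives $c<(l+1)/R$, so $l\ge cR/2$. Thus two consecutive times $s<s'$ satisfy
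\[
\|P(s')-P(s)\|=1/R,\qquad \nu([s,s'])\le C/R,
\]
where $C=2\nu([a,a'])/c$.

For orthogonal projections of equal rank, $\|P(s')-P(s)\|=\|(I-P(s'))P(s)\|$, both being the sine of the largest principal angle. Hence there is a unit vector $v\in V(s)$ such that
\[
w=Rv-RP(s')v
\]
is a unit vector. It is orthogonal to $V(s')$.

Add a $(2K,\delta)$-transfer for $Rv\in V(s)$ and one for $-RP(s')v\in V(s')$. The result is a transfer $y$ on $\Delta=[s-\delta,s'+\delta]\cap[0,T]$ with endpoint within $2\delta$ of $w$. Take $\delta\le1$ so small that $\nu(\Delta)\le2C/R$. Since $R\ge2$, \eqref{sum} gives
\begin{equation}\label{dq}
J_K(y,\Delta)\le2\delta+\frac{4C}{R}\,\Omega\big(2K(2+R)\big)\le2\delta+4C\,\frac{\Omega(4KR)}{R}.
\end{equation}

By \eqref{sub}, for each integer $j\ge1$ there is $R_j\ge\max\{j,2/c\}$ with $\Omega(4jR_j)/R_j\le1/j$. Perform the construction with $K=j$, $R=R_j$ and $\delta\le1/j$. Along a subsequence, the times $s,s'$ tend to a common limit $t_*\in[a,a']$, and the vectors $w$ tend to a unit vector $w_*$. Since $J_K$ is nondecreasing in $K$, \eqref{dq} shows that $w_*\in V(t_*)$. The continuity of $P$ shows that $w_*\perp V(t_*)$. This is a contradiction.
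\end{proof}

\begin{theorem}\label{lin}
Let \eqref{L} be uniformly controllable and let \eqref{sub} hold. For all $K\ge1$ and $\delta>0$ there are $t_1\in(0,T)$, as close to $T$ as desired, and a bounded measurable $U:[t_1,T]\to\R^{m\times n}$ such that $X(t)=\int_{t_1}^t\Phi(t,s)B(s)U(s)\,ds$ satisfies
\[
X(T)=I,\qquad \int_{t_1}^T\mu(t)\,\Omega\big(K(1+\|X(t)\|)\big)\,dt<\delta.
\]
\end{theorem}

\begin{proof}
Put $K'=2N_\Phi K$ and $t_1=T-\eta$, with $\eta>0$ small. The columns of $\Phi(0,T)$ are free at $T$. Choose $(nK',\eta)$-transfers $y_1,\dots,y_n$ for them, with controls $u_1,\dots,u_n$ extended by zero. The matrix $Z=\Phi(T,0)[y_1(T),\dots,y_n(T)]$ tends to $I$ as $\eta\to0$, so we may assume $\|Z^{-1}\|\le2$.

Take $U=[u_1,\dots,u_n]Z^{-1}$. Then $X(t)=\Phi(t,0)[y_1(t),\dots,y_n(t)]Z^{-1}$. Hence $X(T)=I$ and $K(1+\|X\|)\le K'(1+\sum|y_i|)$. By \eqref{sum}, the integral in the statement tends to $0$ with $\eta$.
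\end{proof}

The proposition also characterizes uniform controllability by a tracking property of the whole state.

\begin{corollary}\label{track}
Let $0<\theta<1$ and $x_0\in\R^n$. System \eqref{L} is uniformly controllable if and only if its trajectories starting at $x_0$ are dense in $L^\theta([0,T],\R^n)$ for the metric $\int_0^T|x-\tilde x|^\theta dt$.
\end{corollary}

\begin{proof}
The homeomorphism $x\mapsto\Phi(0,\cdot)x-x_0$ of $L^\theta$ maps these trajectories onto the vector space of transfers on $[0,T]$. If \eqref{L} is uniformly controllable, apply Proposition \ref{free} with $\mu=0$ and $\Omega(s)=(1+s)^\theta$. The closure of that space then contains every function $v\mathbf 1_{[t,T]}$, hence all step functions, which are dense.

If \eqref{L} is not controllable on $[a,a']$, there is $p\ne0$ such that $p\cdot y$ is constant on $[a,a']$ for every transfer $y$. This property defines a proper closed subspace of $L^\theta$.
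\end{proof}

\section{Approximate controllability with one measurement}

We can now prove Theorem \ref{T1}(a), with a control that is affine in the measured state.

\begin{theorem}\label{one}
Let \eqref{L} be uniformly controllable and let \eqref{sub} hold. For all $x_0,z\in\R^n$ and $\eps>0$ there are $t_1\in(0,T)$ and a bounded matrix function $U$ such that the control
\[
u(t)=\begin{cases}0,&0\le t<t_1,\\
U(t)\big(z-\Phi(T,t_1)x(t_1)\big),&t_1\le t\le T,\end{cases}
\]
gives $|x(T)-z|<\eps$ for every $f\in\F(\mu,\Omega)$.
\end{theorem}

\begin{proof}
Let $\rho$ bound the uncontrolled solutions starting at $x_0$, for all $f$. Take $t_1,U,X$ from Theorem \ref{lin} with
\[
K=1+|z|+N_\Phi\rho,\qquad \delta=\min\{1,\eps\}/N_\Phi.
\]
The solution of \eqref{L} on $[t_1,T]$ with initial state $x(t_1)$ and control $u$ is
\[
\xi(t)=\Phi(t,t_1)x(t_1)+X(t)\big(z-\Phi(T,t_1)x(t_1)\big).
\]
It satisfies $\xi(T)=z$ and $1+|\xi|\le K(1+\|X\|)$. Let $[t_1,t_*]$ be the largest interval in $[t_1,T]$ starting at $t_1$ on which $|x-\xi|\le1$. On this interval,
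\[
|x(t)-\xi(t)|\le N_\Phi\int_{t_1}^t\mu\,\Omega(1+|\xi|)\,ds<N_\Phi\delta=\min\{1,\eps\}.
\]
Therefore $t_*=T$ and $|x(T)-z|<\eps$.
\end{proof}

Thus, under \eqref{sub}, the conclusion of \cite[Theorem 3.3]{HP} holds with a control of the same structure as there, without (C5) and without boundedness of $A$. Condition (C5) also admits some faster growing $\Omega$, for instance when $\mu$ vanishes rapidly at $T$. We do not treat that case.

\section{Accuracy and peaking for invariant systems}

In this section $(A,B)$ is a constant controllable pair of index $k\ge2$, and $x_0,z$ are fixed. For $L>0$ and $0\le\theta\le1$, let $\F_\theta$ be the class $\F(\mu,\Omega)$ with $\mu=1$ and $\Omega(s)=L(1+s)^\theta$. We put
\[
\gamma(x)=(1+|x|)^\theta.
\]
This function is $1$-Lipschitz and $\gamma\ge1$. We use the notation \eqref{par} also for $\theta=1$, in which case $b=0$, $\sigma=1$ and $\Lambda_N=N$. The letters $c,C$ denote positive constants that depend only on $A,B,T,L,\theta,x_0,z$. In particular, they do not depend on $N$, $H$ or the strategy.

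The first lemma shows that the uncertainty accumulated between two measurements is comparable to $\int\gamma(x)\,dt$.

\begin{lemma}\label{spread}
Fix $[a,a']\subset[0,T]$, a state at time $a$ and a control on $[a,a']$. Let $x,\tilde x$ be the solutions corresponding to $f,\tilde f\in\F_\theta$, and write $J(x)=\int_a^{a'}\gamma(x)\,dt$.
\begin{itemize}
\item[(a)] We have $\|x-\tilde x\|_\infty\le CJ(\tilde x)$ and $J(x)\le CJ(\tilde x)$.
\item[(b)] For each unit vector $p$ there are $f^\pm\in\F_\theta$ whose solutions satisfy
\[
p\cdot\big(x^+(a')-x^-(a')\big)\ge cJ(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Variation of constants gives
\[
|x(t)-\tilde x(t)|\le C\int_a^t\big(\gamma(x)+\gamma(\tilde x)\big)ds\le CJ(\tilde x)+C\int_a^t|x-\tilde x|\,ds.
\]
Gronwall's lemma yields the first estimate in (a). The second follows from $J(x)\le J(\tilde x)+T\|x-\tilde x\|_\infty$.

For (b), let $\psi(t)=e^{(a'-t)A^*}p$ and $f^\pm(t,x)=\pm L\gamma(x)\psi(t)/|\psi(t)|$. Then
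\[
p\cdot\big(x^+(a')-x^-(a')\big)=L\int_a^{a'}|\psi|\big(\gamma(x^+)+\gamma(x^-)\big)dt.
\]
Since $|\psi|\ge c$, the claim follows from (a).
\end{proof}

Let $\eps>0$ and $H\ge1$. We call a strategy \emph{$(\eps,H)$-admissible} if its error over $\F_\theta$ is at most $\eps$ and, when $\theta<1$, its peak is at most $H$. We put $\lambda=H^{-b^{k-1}}$. When $\theta=1$ the peak is unrestricted and $\lambda=1$.

Let $P_0=I$, and let $P_i$ be the orthogonal projection onto the orthogonal complement of $\im[B,\dots,A^{i-1}B]$. Then
\begin{equation}\label{proj}
P_{k-1}\ne0,\qquad P_iB=0,\qquad P_iA=P_iAP_{i-1}\quad(i\ge1).
\end{equation}

\begin{lemma}\label{ladder}
Let $x$ be a trajectory of an $(\eps,H)$-admissible strategy. Suppose that $\eps\le M\le1$ and $\int_t^T\gamma(x)\,ds\le M$. Then $S_i=\max_{[t,T]}|P_i(x-z)|$ satisfies
\[
S_i\le C\max\big\{M,\;M^{1+b+\dots+b^{i-1}}H^{b^i}\big\},\qquad1\le i\le k-1.
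\]
\end{lemma}

\begin{proof}
By \eqref{proj}, $(P_ix)'=P_iAP_{i-1}x+P_if$. On $[t,T]$ we have
\[
|P_{i-1}x|\le\gamma(x)(1+|P_{i-1}x|)^b\le C\gamma(x)(1+S_{i-1})^b.
\]
Integrating backwards from $T$ gives
\[
S_i\le\eps+CM(1+S_{i-1})^b\le CM(1+S_{i-1})^b.
\]
This proves the claim if $b=0$. If $b>0$, put $h_0=H$ and $h_i=Mh_{i-1}^b$, so that $1+S_0\le Ch_0$. If $1+S_{i-1}\le C\max\{1,h_{i-1}\}$, then $S_i\le C\max\{M,h_i\}$, and hence $1+S_i\le C\max\{1,h_i\}$. The claim follows by induction.
\end{proof}

For $k\ge3$ there is an obstruction that no number of measurements removes.

\begin{lemma}\label{relay}
Let $k\ge3$, and suppose that an $(\eps,H)$-admissible strategy exists, with any number of measurements. Then $\eps\ge c$ if $\theta=1$, and $\eps^{\sigma-1}\ge c\lambda$ if $\theta<1$.
\end{lemma}

\begin{proof}
Choose a unit vector $p\in\im P_{k-1}$ and put
\[
y(t)=p\cdot(x(t)-z)+(T-t)\,p\cdot Az.
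\]
We construct $f(t,x)=Lw(t)\gamma(x)p$, with $w(t)=\pm1$, together with its trajectory. Choose $w(0)$ so that $w(0)y(0)\ge0$, and reverse the sign of $w$ whenever $wy$ reaches $-\eps$.

Between two measurements the control is fixed. So $x$ is bounded a priori there, and $|y'|$ is bounded independently of $w$. Between two reversals $y$ changes by $2\eps$. Thus there are finitely many reversals, $w$ is a step function, $f\in\F_\theta$, and the trajectory constructed is $x_f$.

We have $wy\ge-\eps$ everywhere, and the jumps of $wy$ are positive. Between the jumps, \eqref{proj} gives
\[
(wy)'=L\gamma(x)+w\,p\cdot AP_{k-2}(x-z).
\]
Let $M=(1+4/L)\eps$. If $M>\min\{1,T\}$, then $\eps\ge c$, which implies both conclusions. Otherwise choose $t$ with $\int_t^T\gamma(x)\,ds=M$. Then $T-t\le M$. Since $|y(T)|\le\eps$, integration yields
\[
2\eps\ge LM-\|A\|S_{k-2}M.
\]
Hence $\|A\|S_{k-2}\ge L/2$. By Lemma \ref{ladder},
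\[
M\ge c\qquad\text{or}\qquad M^{1+\dots+b^{k-3}}H^{b^{k-2}}\ge c.
\]
The first alternative gives $\eps\ge c$, and so does the second when $b=0$. When $b>0$, raising the second to the power $b$ gives $M^{\sigma-1}\ge c\lambda$.
\end{proof}

\begin{proposition}\label{lower}
Let $0\le\theta\le1$ and $N\ge1$. If an $(\eps,H)$-admissible strategy with $N$ measurements exists, then $\eps\ge(c\lambda)^{\Lambda_N}$.
\end{proposition}

\begin{proof}
We may assume $\eps\le1$. We have $\eps^{\sigma-1}\ge c\lambda$, by Lemma \ref{relay} if $\sigma>1$ and trivially if $\sigma=1$. Therefore
\begin{equation}\label{dom}
M\le CM^\sigma/\lambda\qquad\text{for all }M\ge\eps.
\end{equation}
With the measurement times $t_j$ depending on $f$, define
\[
Y_j=\sup_f\int_{t_j}^T\gamma(x_f)\,dt,\qquad D_j=\sup_f|P_{k-1}(x_f(t_j)-z)|.
\]
Then $Y_0\ge T$, $Y_{N+1}=0$ and $D_{N+1}\le\eps$.

Changing $f$ after time $t_j$ affects neither $t_{j+1}$ nor the control on $[t_j,t_{j+1}]$. Lemma \ref{spread}(b), with $p\in\im P_{k-1}$, therefore gives $\int_{t_j}^{t_{j+1}}\gamma(x_f)\,dt\le CD_{j+1}$ for every $f$. Hence
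\[
Y_j\le Y_{j+1}+CD_{j+1},\qquad0\le j\le N.
\]

Put $M_j=\min\{1,\max\{\eps,Y_j\}\}$. Then $M_N\le C\eps$ and $M_0\ge\min\{1,T\}$. Let $1\le j\le N$. If $M_j<1$, Lemma \ref{ladder} with $i=k-1$ and \eqref{dom} give $D_j\le CM_j^\sigma/\lambda$. Since $M_{j-1}\le M_j+CD_j$, we obtain
\[
M_{j-1}\le C_1M_j^\sigma/\lambda
\]
with a constant $C_1\ge1$. This inequality is trivial if $M_j=1$. Iterating it,
\[
C\eps\ge M_N\ge(\lambda/C_1)^{\Lambda_N}M_0^{\sigma^{-N}}\ge(\lambda/C_1)^{\Lambda_N}\min\{1,T\}.
\]
Since $\Lambda_N\ge1/\sigma$, the constant factors can be absorbed into the base.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
If \eqref{sub} fails, then $\Omega(s)\ge L(1+s)$ for some $L>0$ and all $s\ge0$. Thus $\F_1\subset\F(1,\Omega)$. Apply Proposition \ref{lower} and Lemma \ref{relay} with $\theta=1$, taking for $\eps$ any number greater than the error.
\end{proof}

To attain the lower bound we approximate an impulsive control by a convolution of box kernels with different widths. Such convolutions are a classical way of prescribing the sizes of successive derivatives \cite[Section 1.3]{Ho}. We choose the widths so that each step in Lemma \ref{ladder} is sharp.

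\begin{proof}[Proof of Theorem \ref{T2}]
The lower bound is Proposition \ref{lower}. For the upper bound let $h$ be large. In this proof we put
\[
\kappa=h^{-b^{k-1}},\qquad r_0=1,\qquad r_j=\kappa^{\Lambda_j},
\]
so that $r_j^\sigma=\kappa r_{j-1}$.

\smallskip\noindent\emph{The measurement times.}
Let $N'$ be the largest $j\le N$ such that $r_i\le r_{i-1}/2$ for $1\le i\le j$. For large $h$ we have $N'\ge1$. We claim that
\begin{equation}\label{stop}
r_{N'}\le Cr_N.
\end{equation}
If $\sigma=1$, then $N'=N$. If $\sigma>1$ and $N'<N$, then $r_{N'+1}>r_{N'}/2$, which means $r_{N'}^{\sigma-1}<2^\sigma\kappa$. As $\Lambda_N\le1/(\sigma-1)$, we get $r_{N'}\le C\kappa^{1/(\sigma-1)}\le Cr_N$.

We use only $N'$ measurements, at the times defined by $t_{N'+1}=T$ and $t_{j+1}-t_j=kr_j$ for $1\le j\le N'$. For large $h$ we have $T-t_1\le2kr_1<T$. We take $u=0$ on $[0,t_1]$. On this interval $|x-z|\le\rho_0$, with $\rho_0\ge1$ independent of $f$ and $h$.

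\smallskip\noindent\emph{The kernel for the $j$-th interval.}
Fix $j\in\{1,\dots,N'\}$. Put $h_0=h$ and $h_i=r_jh_{i-1}^b$ for $1\le i\le k-1$. Then $h_{k-1}=r_j^\sigma/\kappa=r_{j-1}$. Hence $h_{k-2}^b=r_{j-1}/r_j\ge1$, and the relation $h_{i-1}=(h_i/r_j)^{1/b}$ shows that $h_0\ge\dots\ge h_{k-2}\ge1$. Define
\[
\omega_l=\frac{h_{k-l}}{h_{k-l-1}}=r_jh_{k-l-1}^{-\theta}\quad(1\le l\le k-1),\qquad\omega_k=\omega_{k-1}.
\]
These widths satisfy $r_j\ge\omega_1\ge\dots\ge\omega_k$.

Let $\chi_l=\omega_l^{-1}\mathbf 1_{[0,\omega_l]}$ and $\varphi=\chi_1*\dots*\chi_k$. The function $\varphi\in W^{k-1,\infty}(\R)$ is nonnegative, has integral $1$, and vanishes outside $[0,kr_j]$. For $l\le k-1$, the function $\omega_1\cdots\omega_l\,\varphi^{(l)}$ is a signed sum of $2^l$ translates of $\chi_{l+1}*\dots*\chi_k$. Each translate is bounded by $1/\omega_{l+1}$ and is supported in an interval of length at most $k\omega_{l+1}$.

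For $l\le k-2$ we have $\omega_1\cdots\omega_{l+1}=r_{j-1}/h_{k-l-2}$. So $r_{j-1}|\varphi^{(l)}|\le2^lh_{k-l-2}$, and $\varphi^{(l)}$ vanishes outside a set of measure at most $2^lk\,r_jh_{k-l-2}^{-\theta}$. Consequently,
\begin{equation}\label{ker}
r_{j-1}\|\varphi^{(l)}\|_\infty\le Ch,\qquad
\int_0^{kr_j}\big(1+r_{j-1}|\varphi^{(l)}|\big)^\theta d\tau\le Cr_j,\qquad0\le l\le k-2.
\end{equation}

\smallskip\noindent\emph{The control.}
Fix matrices $Q_i$ with $\sum_{i=0}^{k-1}A^iBQ_i=I$. After measuring $x(t_j)$, put $d=z-x(t_j)$ and apply
\[
u(t_j+\tau)=\sum_{i=0}^{k-1}\varphi^{(i)}(\tau)Q_id,\qquad0\le\tau\le kr_j.
\]
Integration by parts shows that the solution of \eqref{L} with this control and initial state $x(t_j)$ is
\begin{equation}\label{xi}
\xi(t_j+\tau)=e^{\tau A}x(t_j)+\int_0^\tau\varphi(s)e^{(\tau-s)A}d\,ds
+\sum_{0\le l<i\le k-1}\varphi^{(l)}(\tau)A^{i-1-l}BQ_id.
\end{equation}

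We prove by induction that $|x(t_j)-z|\le\min\{\rho_0,\rho r_{j-1}\}$, for a constant $\rho\ge\rho_0$ chosen below. This holds for $j=1$. Assume it for $j$. The last sum in \eqref{xi} vanishes at $\tau=kr_j$, and the matrix exponentials are $I+O(r_j)$. Together with \eqref{ker}, this gives
\[
|\xi(t_{j+1})-z|\le Cr_j,\qquad
\int_{t_j}^{t_{j+1}}\gamma(\xi)\,dt\le C\rho^\theta r_j,\qquad
\|\xi\|_\infty\le C\rho h,
\]
with $C$ independent of $\rho$, $j$ and $h$. By Lemma \ref{spread}(a), $|x-\xi|\le C\rho^\theta r_j$ on $[t_j,t_{j+1}]$. Hence
\[
|x(t_{j+1})-z|\le C_2\rho^\theta r_j,
\]
with $C_2$ also independent of $\rho$, $j$ and $h$. Since $\theta<1$, we can fix $\rho\ge\rho_0$ with $C_2\rho^\theta\le\rho$. We then take $h$ so large that $\rho r_1\le\rho_0$, and the induction is complete.

By \eqref{stop}, the error is at most $\rho r_{N'}\le C\kappa^{\Lambda_N}$. The peak is at most $C_0h$ for a constant $C_0$. None of the requirements on $h$ depends on $N$. Taking $h=H/C_0$ and using $\Lambda_N\ge1/\sigma$, we obtain the upper bound.
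\end{proof}

We finish with two examples. The first compares our controls with those based on the Gramian.

\begin{example}\label{chain}
Consider the perturbed chain of $k\ge2$ integrators
\[
x_i'=x_{i+1}+f_i(t,x)\quad(1\le i<k),\qquad x_k'=u+f_k(t,x),\qquad f\in\F_\theta.
\]
The least eigenvalue $\beta$ of the Gramian of an interval of length $\omega$ is at most $C\omega^{2k-1}$. Condition (C5) of \cite{HP}, applied to constant functions, requires $\omega(\omega/\beta)^\theta\to0$ as $\omega\to0$. Hence it requires $\theta<1/(2k-2)$.

No improvement of the estimates can make Gramian controls work for $\theta\ge1/(k-1)$. These controls, regularized or not, vanish before $t_1=T-\omega$ and are polynomials of degree less than $k$ afterwards. Suppose that a strategy of this form, with one measurement, has a small error $\eps$. Lemma \ref{spread}(b) gives
\[
\omega\le\int_{t_1}^T\gamma(x)\,dt\le C\eps\qquad\text{for every }f.
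\]
The same lemma on $[0,t_1]$ provides $f$ with $|x_1(t_1)-z_1|\ge c$, and we set $f=0$ after $t_1$. Since $x(t_1)$ is bounded, Taylor's formula gives
\[
c-\eps\le|x_1(T)-x_1(t_1)|\le C\omega+\omega^{k-1}\max_{[t_1,T]}|x_k|.
\]
On $[t_1,T]$ the function $x_k$ is a polynomial of degree at most $k$. By scaling and compactness,
\[
C\eps\ge\int_{t_1}^T|x_k|^\theta dt\ge c\,\omega\max_{[t_1,T]}|x_k|^\theta\ge c\,\omega^{1-(k-1)\theta}\ge c,
\]
which is impossible for small $\eps$.

Theorem \ref{one}, on the other hand, covers all $\theta<1$. For $k=3$ and $\theta=1/2$, where Gramian controls already fail, Theorem \ref{T2} shows that $E_N(H)$ has order
\[
H^{-\frac12\left(1-(2/3)^N\right)}.
\]
One measurement gives $H^{-1/6}$, two give $H^{-5/18}$, and no number of measurements improves on the order $H^{-1/2}$.
\end{example}

The control in Theorem \ref{one} acts only near $T$. Nevertheless, uniform controllability cannot be replaced by controllability on the intervals $[t,T]$.

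\begin{example}
Let $T=1$, $n=2$, $A=0$ and $0<\theta<1$. For $j\ge0$, let $B(t)=(1,2^{-j^2})^*$ on the first half $\Delta_j$ of $[1-2^{-j},1-2^{-j-1}]$, and $B(t)=0$ on the second half $\Delta_j'$. System \eqref{L} is controllable on $[t,1]$ for every $t<1$. Lemma \ref{spread} still applies, since its proof does not involve $B$.

Suppose that a strategy with one measurement has a small error $\eps$ over $\F_\theta$. As above, $1-t_1\le\int_{t_1}^1\gamma(x)\,dt\le C\eps\le1$ for every $f$. Take $f^\pm=\pm(0,L)^*$ before $t_1$ and $f^\pm=0$ afterwards. The difference $v=x^+-x^-$ satisfies $v(t_1)=(0,2Lt_1)^*$.

On each $\Delta_j'\subset[t_1,1]$ the states $x^\pm$ are constant. This interval has length $2^{-j-2}$, so $|x^\pm|\le2^{(j+2)/\theta}$ there. On $\Delta_j\cap[t_1,1]$ we have $v_2'=2^{-j^2}v_1'$. If $j_1$ is the first index for which $\Delta_j$ meets $(t_1,1)$, it follows that
\[
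2Lt_1-2\eps\le|v_2(1)-v_2(t_1)|\le4\sum_{j\ge j_1}2^{-j^2}2^{(j+2)/\theta}.
\]
As $\eps\to0$, the left side tends to $2L$ and the right side tends to $0$. Hence the errors of strategies with one measurement are bounded away from zero.
\end{example}

\begin{thebibliography}{99}

\bibitem{BG} A. E. Bashirov, N. Ghahramanlou, On partial approximate controllability of semilinear systems, \emph{Cogent Engineering} 1 (2014), 965947.

\bibitem{CM} F. L. Chernousko, A. A. Melikyan, \emph{Game Problems of Control and Search} (in Russian), Nauka, Moscow, 1978.

\bibitem{Da} J. P. Dauer, Nonlinear perturbations of quasi-linear control systems, \emph{J. Math. Anal. Appl.} 54 (1976), 717--725.

\bibitem{Do} V. N. Do, Controllability of semilinear systems, \emph{J. Optim. Theory Appl.} 65 (1990), 41--52.

\bibitem{Gu} L. Guo, Exploring the capability and limits of the feedback mechanism, \emph{Proceedings of the International Congress of Mathematicians} (Beijing, 2002), arXiv:math/0305011.

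\bibitem{HP} H. R. Henr\'{\i}quez, M. F. Pinaud, Controllability of time-varying lumped semilinear systems, arXiv:2608.31131 (2026).

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

\bibitem{Kh} A. Khapalov, Approximate controllability and its well-posedness for the semilinear reaction-diffusion equation with internal lumped controls, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 83--98.

\bibitem{Lu} D. L. Lukes, Global controllability of nonlinear systems, \emph{SIAM J. Control} 10 (1972), 112--126.

\bibitem{Pe} J. Peetre, A remark on Sobolev spaces. The case $0<p<1$, \emph{J. Approx. Theory} 13 (1975), 218--228.

\bibitem{RT} M. Rissel, M. Tucsnak, Approximate tracking controllability of systems with quadratic nonlinearities, arXiv:2511.12634 (2025).

\bibitem{Se} T. I. Seidman, How violent are fast controls?, \emph{Math. Control Signals Systems} 1 (1988), 89--95.

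\bibitem{SK} H. J. Sussmann, P. V. Kokotovi\'c, The peaking phenomenon and the global stabilization of nonlinear systems, \emph{IEEE Trans. Automat. Control} 36 (1991), 424--440.

\bibitem{Wi} J. C. Willems, Almost invariant subspaces: an approach to high gain feedback design. Part I, \emph{IEEE Trans. Automat. Control} 26 (1981), 235--252.

\end{thebibliography}

\end{document}
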